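# The Communication Cost of the Higher-Order SVD for Arbitrary Tensor Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many words $P$ processors must exchange in total to compute the singular values and factor matrices of the higher-order SVD of an $n\times\cdots\times n$ tensor. The tensor has order $d\ge3$ and $N=n^d$ entries, with $n^{d-2}\ge d^2$. Algorithms are exact and may send arbitrary semialgebraic functions of their data, and the following bounds hold up to an additive $O(Pdn^2)$. For every partition of the entries among the processors, a sum of $P$ matching numbers gives the cost within a factor of 2. For the best balanced partition and $2\le P\le n^{\lfloor d/2\rfloor}$, the cost is $\Theta(N\min\{1,\sqrt{\log P/d}\})$, and it is $(1+o(1))N$ when $P^{1/d}\to\infty$. In the latter regime no balanced distribution avoids moving a tensor's worth of data. When $\log P=o(d)$, every block distribution is worse than the optimum by an unbounded factor. The worst-case lower bounds hold even if only the largest singular value of each unfolding is required.

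## 1 Introduction

Tensors produced by simulations and measurements are often too large for one processor. A standard way to compress them is the *higher-order singular value decomposition (HOSVD)* [7], which takes one factor matrix from the SVD of each of the $d$ unfolding matrices. A single unfolding is easy to treat in parallel: if each processor owns whole columns, only small Gram matrices need to be exchanged. The difficulty is that the $d$ unfoldings arrange the same entries into different columns, while the tensor is distributed only once.

Parallel codes usually distribute the tensor by blocks on a processor grid, following Austin, Ballard and Kolda [4]. The Gram kernel of TuckerMPI [5] then redistributes it for each mode. Applied to all the untruncated unfoldings on a $p_1\times\cdots\times p_d$ grid, this moves $\sum_i(1-1/p_i)N$ entries. Frenkiel, Grigori and Beaupère [10] observe that a block distribution makes every unfolding a block-distributed matrix, a technique they call *partitioned unfolding*. To save communication, their algorithm HO-QRTP also replaces the SVD with tournament pivoting. Their design raises two questions. Is it necessary to give up the SVD, or could a better distribution make the HOSVD cheap? And are blocks the best way to serve all the unfoldings at once?

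Known lower bounds do not answer these questions. The method of Irony, Toledo and Tiskin [12] has been developed for a single Gram matrix [2] and for the computation of the core tensor [3]. It applies to algorithms that form a prescribed set of scalar products. Recent information-theoretic bounds [8] address sparse matrix products. We are not aware of a lower bound for the $d$ unfoldings taken together.

We answer both questions for algorithms that are free to encode their data and to reorganize the arithmetic. Let $d\ge3$, $n^{d-2}\ge d^2$ and $m=dn(n+1)/2$. For a distribution $D$, let $M$ be the largest number of entries on one processor. Let $\nu_p$ be the largest number of disjoint pairs of entries such that each pair lies in a fiber and has exactly one member on processor $p$. We prove that the least total number $V(D)$ of words sent by an exact semialgebraic algorithm satisfies

$$
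\max\Big\{\tfrac12\sum_p\nu_p,\ N\big(1-(M/N)^{1/d}\big)\Big\}-Pm\ \le\ V(D)\ \le\ \sum_p\nu_p+Pm. \tag{1}
$$

For $2\le P\le n^{\lfloor d/2\rfloor}$, the minimum $V^*$ over distributions that are balanced within a factor of 2 satisfies

$$
c\,N\min\Big\{1,\sqrt{\tfrac{\ln P}{d}}\Big\}-Pm\ \le\ V^*\ \le\ C\,N\min\Big\{1,\sqrt{\tfrac{\ln P}{d}}\Big\}+Pm, \tag{2}
$$

with absolute constants $c,C>0$.

With many processors, the motivation of [10] is therefore justified. For the dimensions of their strong-scaling experiment ($n=1024$, $d=3$, $P=512$), Theorem 4.4 shows that every distribution with equal shares requires more than $0.87N$ words. At high order, however, blocks are the wrong choice. They always require at least $N/2-m-P$ words, whereas a distribution built from Hamming balls attains (2).

These bounds concern the HOSVD itself. They do not apply to methods that only seek quasi-optimal factor matrices. They also separate the HOSVD from its sequentially truncated variant [18].

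Our starting point is the rectangle method of communication complexity [13], together with the idea of Abelson [1] that mixed second derivatives force communication (see also Luo and Tsitsiklis [15]). The main work is to solve the resulting problem about subspaces for every distribution.

Section 2 fixes the notation and the model. Section 3 introduces the *defect* of a distribution and estimates it. Section 4 gives the algorithms and proves (1) and (2). Section 5 proves lower bounds in bits for approximate and for randomized algorithms, and treats classical algorithms on larger numbers of processors.

## 2 Background

### 2.1 Unfoldings and Gram Matrices

We index a tensor $\mathcal A$ by $x\in\{0,\dots,n-1\}^d$, which we identify with $\mathbb Z_n^d$. A mode-$i$ *fiber* is obtained by fixing all indices except the $i$th, and $\pi_i$ is the projection that deletes the $i$th index. Two distinct positions are *adjacent* if they lie in a common fiber. The *boundary* $\partial B$ of a set $B$ consists of the positions outside $B$ that are adjacent to a position in $B$. We use the Loomis–Whitney inequality [14],

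$$
|B|^{d-1}\le\prod_{i=1}^d|\pi_i(B)|. \tag{3}
$$

The unfolding $A_i\in\mathbb R^{n\times N/n}$ has the mode-$i$ fibers as columns, and its Gram matrix is $G_i(\mathcal A)=A_iA_i^\top$. Knowing $G_i$ is equivalent to knowing the singular values and left singular vectors of $A_i$. The upper triangles of $G_1,\dots,G_d$ contain $m$ entries in all. For two tensors $\mathcal X,\mathcal Y$ we define

$$
\Gamma_i(\mathcal X,\mathcal Y)=X_iY_i^\top+Y_iX_i^\top .
$$

Since $G_i$ is quadratic,

$$
\begin{aligned}
\Gamma_i(\mathcal X-\mathcal X',\mathcal Y-\mathcal Y')={}&G_i(\mathcal X+\mathcal Y+\mathcal Z)-G_i(\mathcal X'+\mathcal Y+\mathcal Z)\\
&-G_i(\mathcal X+\mathcal Y'+\mathcal Z)+G_i(\mathcal X'+\mathcal Y'+\mathcal Z).
\end{aligned} \tag{4}
$$

### 2.2 Communication Model

A *distribution* is a partition $D=(D_1,\dots,D_P)$ of the positions, with $P\ge2$, chosen independently of the values of the tensor. It is *balanced* if $N/(2P)\le|D_p|\le2N/P$ for all $p$. A *block distribution* splits mode $i$ into $p_i$ equal intervals, where $P=\prod_ip_i$, and gives one sub-tensor to each processor. We write $\mathbb R^B$ for the space of tensors supported on $B$.

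An algorithm runs for a bounded number of rounds. In each round, every processor sends each other processor a possibly empty list of real numbers (*words*) of bounded length. The lists and their lengths are semialgebraic functions, not necessarily continuous, of the sender's entries and of the messages it has received. This allows arithmetic, comparisons, pivoting, fast matrix multiplication and exact local SVDs. Processor 1 outputs the result. The *volume* is the total number of words sent, in the worst case.

We consider two tasks:

- The *full task* is to output $G_1,\dots,G_d$.
- The *leading task* is to output the largest singular values $\sigma_1(A_1),\dots,\sigma_1(A_d)$.

A solution of the first solves the second without further communication. We prove upper bounds for the first and lower bounds for the second, so $V(D)$ may denote the least volume for either one. Once the factor matrices are known, a core of size $k\times\cdots\times k$ costs at most $P(dnk+k^d)$ more words: broadcast the factors and sum the local contributions.

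Suppose the processors are grouped into $r$ *parties*, holding sets $E_1,\dots,E_r$. The *transcript* lists the messages between different parties, with their rounds, senders and receivers. Each party can check on its own whether a transcript is consistent with its data. Hence the inputs with a given transcript form a *rectangle*

$$
R=R_1+\cdots+R_r,\qquad R_p\subset\mathbb R^{E_p}.
$$

This remains true if we add conditions that single parties can check, such as a condition on the output.

We also use a standard fact [9, Chapter 4]. If $f:S\to\mathbb R^k$ is semialgebraic and every set $f^{-1}(y)$ has dimension at most $e$, then $\dim S\le k+e$.

## 3 The Defect of a Distribution

Let $E_1,\dots,E_r$ partition the positions. We call subspaces $T_p\subset\mathbb R^{E_p}$ *uncoupled* if

$$
\Gamma_i(\mathcal X,\mathcal Y)=0\qquad\text{for all } i,\ \ p\ne q,\ \ \mathcal X\in T_p,\ \ \mathcal Y\in T_q .
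$$

The *defect* of the partition is

$$
\delta(E_1,\dots,E_r)=N-\max\Big\{\sum_p\dim T_p:\ T_1,\dots,T_r\text{ uncoupled}\Big\}.
$$

If all the Gram matrices are constant on a nonempty rectangle, then (4) shows that the spaces $\operatorname{span}(R_p-R_p)$ are uncoupled. Such a rectangle therefore lies in an affine space of dimension at most $N-\delta$. This is what will connect the defect to communication.

The *cut graph* of processor $p$ is the bipartite graph of adjacent pairs with exactly one position in $D_p$. Its matching number is $\nu_p$. By König's theorem, $\nu_p$ is also the least size of a *cover*, that is, a set of positions meeting every such pair.

### 3.1 Distribution Example

Let $d=3$ and $P=2$, with $n$ even. Halve every mode, and label the eight sub-tensors by $\{0,1\}^3$. A block distribution assigns them according to one bit of the label, and has $\nu_1=N/2$.

Now give $000,100,010,001$ to the first processor and the others to the second. The sub-tensors $110,101,011$ form a cover, so $\nu_1\le3N/8$. For any odd $d$, assigning labels by majority in this way gives

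$$
\nu_1\le2^{-d}\binom{d}{(d+1)/2}N=O(N/\sqrt d).
$$

### 3.2 Defect vs Matching Number

For two parties, general subspaces do no better than coordinate subspaces. The first step of the proof is a familiar argument for maximum vanishing subspaces [11].

**Theorem 3.1.** *(Two parties) For every distribution and every $p$, we have $\delta(D_p,D_p^c)=\nu_p$.*

*Proof.* Call an uncoupled pair *optimal* if its total dimension is maximal. If $(T,T')$ and $(S,S')$ are optimal, then $(T+S,T'\cap S')$ and $(T\cap S,T'+S')$ are uncoupled. Their total dimensions add up to twice the maximum, so both are optimal. Hence there is an optimal pair $(T,T')$ in which $T$ contains the first member of every optimal pair. This pair is unique, since $T'$ must consist of all tensors in $\mathbb R^{D_p^c}$ that are uncoupled from $T$.

Changing the sign of the slice $x_j=a$ conjugates $\Gamma_j$ by a diagonal sign matrix and leaves the other $\Gamma_i$ unchanged. It therefore permutes the optimal pairs, and so it fixes $T$ and $T'$. Thus both spaces are invariant under the projection onto any slice. A product of $d$ such projections is the projection onto a single entry. It follows that $T=\mathbb R^B$ and $T'=\mathbb R^{B'}$ for some sets $B\subset D_p$ and $B'\subset D_p^c$.

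Two unit tensors at distinct positions are uncoupled exactly when the positions are not adjacent. So $\mathbb R^B$ and $\mathbb R^{B'}$ are uncoupled exactly when the complement of $B\cup B'$ is a cover. □

To estimate $\nu_p$ we need a vertex-isoperimetric inequality that is uniform in $n$. Inequalities of this kind are classical, and the proof below adapts the induction of Talagrand [17].

**Lemma 3.2.** *Let $\lambda(y)=\sqrt{1+\ln(1/y)}$ and $J(y)=y(\lambda(y)-1)$, with $J(0)=0$. Every set $B$ of positions satisfies*

$$
|\partial B|/N\ge J(|B|/N)/\sqrt d .
$$

*Proof.* We have $J'=\lambda-1-1/(2\lambda)$, so $J$ is concave on $[0,1]$. Fix $0<a\le1$ and write $\lambda_a=\lambda(a)\ge1$. The tangent to $J$ at $a$ is

$$
\ell(y)=y(\lambda_a-1)+\frac{a-y}{2\lambda_a}.
$$

Let $y=a(1-z)$ with $0\le z<1$. Then

$$
\lambda(y)\ge\sqrt{\lambda_a^2+z}\ge\lambda_a+\frac z{2\lambda_a}-\frac{z^2}{8\lambda_a^3},
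$$

which gives

$$
0\le\ell(y)-J(y)\le\frac{az^2}{2\lambda_a}\Big(1+\frac1{4\lambda_a^2}\Big).
$$

Also $\ell(y)\le a(\lambda_a-\frac12)$. Therefore

$$
\ell(y)^2-J(y)^2\le a^2z^2\Big(1-\frac1{2\lambda_a}\Big)\Big(1+\frac1{4\lambda_a^2}\Big)\le(a-y)^2. \tag{5}
$$

By continuity, (5) also holds at $y=0$.

We now use induction on $d$, assuming that $B$ is nonempty. Let $y_j$ and $\beta_j$ be the densities of $B$ and $\partial B$ in the slice $x_d=j$, and let $a=\max_jy_j$. The induction hypothesis gives $(d-1)\beta_j^2\ge J(y_j)^2$. This also holds for $d=1$, where $y_j\in\{0,1\}$. Comparing slice $j$ with the densest slice gives $\beta_j\ge a-y_j$. By (5),

$$
d\beta_j^2\ge J(y_j)^2+(a-y_j)^2\ge\ell(y_j)^2 .
$$

Taking square roots and averaging over $j$, we get $\sqrt d\,|\partial B|/N\ge\ell(|B|/N)\ge J(|B|/N)$. □

**Corollary 3.3.** *In a balanced distribution, every processor satisfies*

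$$
\nu_p\ge\tfrac1{18}|D_p|\min\big\{1,\sqrt{\ln P/d}\big\}.
$$

*Proof.* Let $Z$ be a minimum cover. We may assume that $|Z|<|D_p|/2$. The set $B=D_p\setminus Z$ then has at least $|D_p|/2$ elements, and $\partial B\subset Z$. Balance implies $|D_p|/N\le\min\{3/4,2/P\}$. So $u=\ln(N/|B|)$ is at least $\ln(4/3)$ and at least $\frac13\ln P$. In this range $\sqrt{1+u}-1\ge\sqrt u/5$, and Lemma 3.2 gives the result. □

### 3.3 Defect for Many Processors

Treating all processors at once gives the sharp constant when $P^{1/d}$ is large.

**Theorem 3.4.** *(Many parties) Every distribution, with $M=\max_p|D_p|$, satisfies*

$$
\delta(D)\ge N\big(1-(M/N)^{1/d}\big).
$$

*A block distribution also satisfies $\delta(D)\ge N(1-1/\max_ip_i)$.*

*Proof.* Let $T_1,\dots,T_P$ be uncoupled. Order the positions by the injective weight $w(x)=\sum_jx_jn^j$. Let $B_p\subset D_p$ be the set of last nonzero positions of the nonzero tensors in $T_p$. Gaussian elimination gives $|B_p|=\dim T_p$.

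Fix a mode $i$. For $t>1$, let $e\in\mathbb R^n$ have entries $e_a=t^{an^i}$, and put $\phi(\mathcal X)=X_i^\top e\in\mathbb R^{N/n}$. Since

$$
e^\top\Gamma_i(\mathcal X,\mathcal Y)e=2\langle\phi(\mathcal X),\phi(\mathcal Y)\rangle,
$$

the spaces $\phi(T_p)$ are mutually orthogonal.

We claim that $\dim\phi(T_p)\ge|\pi_i(B_p)|$ for large $t$. Multiply coordinate $z$ of $\mathbb R^{N/n}$ by $t^{\sum_{j\ne i}z_jn^j}$. This preserves dimensions, and turns $\phi(\mathcal X)$ into the vector

$$
z\mapsto\sum_{y:\,\pi_i(y)=z}t^{w(y)}\mathcal X(y).
$$

Suppose the last nonzero entry of $\mathcal X$ is a 1 at $x$. After division by $t^{w(x)}$, this vector tends to the unit vector at $\pi_i(x)$ as $t\to\infty$. Choosing one $x\in B_p$ above each point of $\pi_i(B_p)$ proves the claim. Consequently

$$
\sum_p|\pi_i(B_p)|\le N/n\qquad\text{for every } i. \tag{6}
$$

By (3), the inequality of arithmetic and geometric means, and (6),

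$$
\sum_p|B_p|\le M^{1/d}\sum_p|B_p|^{1-1/d}\le\frac{M^{1/d}}d\sum_{i}\sum_p|\pi_i(B_p)|\le N(M/N)^{1/d}.
$$

For a block distribution we have $|B_p|\le(n/p_i)|\pi_i(B_p)|$, so (6) gives $\sum_p|B_p|\le N/p_i$ for every $i$. □

## 4 Algorithms: Gram Matrices of a Distributed Tensor

The Gram matrices are sums of squares of entries and of products of adjacent entries. It therefore suffices to bring every adjacent pair together on one designated processor. Summing the local contributions on processor 1 then costs fewer than $Pm$ words.

The first algorithm is the transposition scheme familiar from parallel Fourier transforms. For a set $S$ of modes, an *$S$-slab* is a sub-tensor obtained by fixing the indices outside $S$.

---

**Algorithm 1** Slab distributions

**Input:** A tensor $\mathcal A$ and an integer $s\ge1$ with $P\le n^{d-s}$
**Output:** $G_1,\dots,G_d$

1. Cover the modes by sets $S_1,\dots,S_{\lceil d/s\rceil}$ of size $s$.
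2. Start with the $S_1$-slabs dealt as evenly as possible to the processors.
3. For each $j$ in turn, redistribute the tensor evenly by $S_j$-slabs if $j>1$. Compute the local contributions to $G_i$ for the modes $i\in S_j$ not yet treated.
4. Sum the contributions on processor 1.

---

Each of these distributions is balanced, and the volume is at most

$$
(\lceil d/s\rceil-1)N+Pm. \tag{7}
$$

The second algorithm extends the example of Section 3.1. It repeatedly removes a Hamming ball, as Balogh, Mészáros and Wagner [6] do to separate the hypercube. Let $Y(x)$ be the number of indices $i$ with $x_i<\lfloor n/2\rfloor$, and put

$$
q=\frac{\lfloor n/2\rfloor}{n},\qquad L=\ln(2P),\qquad \rho=\lfloor qd-\sqrt{dL}\rfloor,\qquad B=\{x:Y(x)\le \rho\}.
$$

**Lemma 4.1.** *If $L\le d/900$, then $0<|B|\le N/(2P)$ and $|\partial B|\le\kappa|B|$, where $\kappa=90\sqrt{L/d}$.*

*Proof.* For uniform $x$, the variable $Y$ is binomial with parameters $d$ and $q\in[1/3,1/2]$. Let $f$ be its mass function. Hoeffding's inequality gives $|B|/N\le e^{-2L}\le1/(2P)$. Moreover, $|\partial B|/N\le f(\rho+1)$.

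Let $h=\lfloor\frac1{30}\sqrt{d/L}\rfloor\ge1$. For $\rho+2-h\le j\le \rho+1$ we have $1\le j\le qd$ and

$$
1-\frac{f(j-1)}{f(j)}=\frac{(d+1)q-j}{(d-j+1)q}\le\frac{2\sqrt{dL}}{2d/9}=9\sqrt{L/d}.
$$

Each of $f(\rho),\dots,f(\rho+1-h)$ is thus at least $0.7f(\rho+1)$. Since $h\ge\frac1{60}\sqrt{d/L}$, we obtain $|\partial B|/|B|\le1/(0.7h)\le\kappa$. □

---

**Algorithm 2** Ball distribution

**Input:** A tensor $\mathcal A$, with $\ln(2P)\le d/900$
**Output:** $G_1,\dots,G_d$

1. Let $U=\mathbb Z_n^d$ be the set of unassigned positions.
2. While $U$ is nonempty:
   - Choose $g$ such that the *cell* $U\cap(g+B)$ is nonempty and its *halo* $U\cap(g+\partial B)$ is at most $\kappa$ times as large.
   - Assign the cell to a processor with the fewest positions, and remove the cell from $U$.
3. Start with $\mathcal A$ in the resulting distribution, and send each halo to the owner of its cell.
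4. Form squares locally. Form each product of adjacent entries on the owner of the earlier of their cells.
5. Sum the contributions on processor 1.

---

Steps 1 and 2 do not depend on the values of $\mathcal A$. A suitable $g$ exists because the cell sizes, summed over all $g$, equal $|U||B|$, while the halo sizes sum to $|U||\partial B|$. The loads of two processors never differ by more than $|B|\le N/(2P)$, so the distribution is balanced. Every neighbor of a position in a cell lies in that cell, in its halo, or in an earlier cell. Step 4 is therefore possible, and the volume is at most

$$
\kappa N+Pm. \tag{8}
$$

### 4.1 Lower Bounds

For the rest of Section 4 we assume that $d\ge3$ and $n^{d-2}\ge d^2$. The hard inputs for the leading task form the set

$$
\Omega=\{\mathcal A:\ G_1=\cdots=G_d=I\}.
$$

A tensor belongs to $\Omega$ as soon as $\|\mathcal A\|_F^2=n$ and $\sigma_1(A_i)=1$ for every $i$. On this set, the norm and the leading singular values thus determine all the Gram matrices. We first show that $\Omega$ is large.

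**Lemma 4.2.** *The set $\Omega$ contains a smooth manifold of dimension at least $N-m$.*

*Proof.* Define a tensor $\mathcal S$ by $\mathcal S(0)=-1$, by $\mathcal S(x)=1$ at the other positions with $\sum_ix_i=0$ in $\mathbb Z_n$, and by $\mathcal S(x)=0$ elsewhere. Every fiber has exactly one nonzero entry, so $n^{-(d-2)/2}\mathcal S\in\Omega$.

The map $(G_1,\dots,G_d)$ takes values in the space of tuples of symmetric matrices with equal traces, which has dimension at most $m$. By the implicit function theorem, it suffices to show that its derivative at $\mathcal S$ maps onto this space. A tuple $(H_i)$ of symmetric matrices is orthogonal to the range of the derivative exactly when

$$
\sum_i\mathcal S\times_iH_i=0, \tag{9}
$$

where $\times_i$ is the mode-$i$ product. We must show that (9) forces $H_i=c_iI$ with $\sum_ic_i=0$.

Fix $a\in\mathbb Z_n$ and put $h_i(t)=H_i(t,t-a)$. Let $e_i$ be the $i$th unit vector of $\mathbb Z_n^d$. On the set $Q=\{y:\sum_iy_i=a\}$, equation (9) reads

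$$
\sum_ih_i(y_i)\,\mathcal S(y-ae_i)=0. \tag{10}
$$

Hence $F(y)=\sum_ih_i(y_i)$ vanishes on $Q$, except possibly at the points $ae_1,\dots,ae_d$.

Since $d\ge3$, the coordinates of a uniform point of $Q$ are uniform and pairwise independent. Expanding each $h_i$ in Fourier series therefore writes $F$ as a combination of $d(n-1)+1$ functions of modulus one that are orthonormal on $Q$. By the Cauchy–Schwarz inequality,

$$
\max_Q|F|^2\le\big(d(n-1)+1\big)\,\mathbb E|F|^2\le\frac{d\,\big(d(n-1)+1\big)}{n^{d-1}}\max_Q|F|^2 .
$$

The last fraction is less than 1, so $F=0$ on $Q$. Thus the $h_i$ are constants with sum zero. If $a\ne0$, equation (10) at $y=ae_j$ says that $F(y)-2h_j=0$, so $h_j=0$. Only the constant diagonals, which correspond to $a=0$, remain. □

**Theorem 4.3.** *(Defect forces communication) Group the processors into $r$ parties, and let $\delta$ be the defect of the resulting partition.*

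1. *An algorithm for the leading task sends at least $\delta-m-r$ words between parties on every input in $\Omega$ outside a semialgebraic set of dimension less than $N-m$.*
2. *An algorithm for the full task sends at least $\delta-m$ words between parties on almost every input in $\mathbb R^N$.*

*Proof.*

**Case 1 (leading task).** Let $\Omega_k$ be the set of inputs in $\Omega$ on which at most $k$ words pass between parties. Split it into finitely many semialgebraic pieces according to the pattern of message lengths. On each piece, map an input to the words of its transcript and the $r$ squared norms of the parties' data.

Fix a value of this map. Consider all inputs that have this transcript and these norms, and for which every output equals 1. They form a rectangle. Since the algorithm is correct, the rectangle lies in $\Omega$. The Gram matrices are constant on it, so its dimension is at most $N-\delta$. It follows that

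$$
\dim\Omega_k\le k+r+N-\delta,
$$

which is less than $N-m$ whenever $k<\delta-m-r$.

**Case 2 (full task).** Apply the same argument on $\mathbb R^N$, recording the $m$ outputs in place of the norms. The inputs on which at most $k$ words pass form a set of dimension at most $k+m+N-\delta$. This is less than $N$ whenever $k<\delta-m$. □

### 4.2 Cost for a General Distribution

**Theorem 4.4.** *(Cost of a distribution) Let $d\ge3$ and $n^{d-2}\ge d^2$. For either task, every distribution satisfies*

$$
\tfrac12\sum_p\nu_p-Pm\le V(D)\le\sum_p\nu_p+Pm
$$

*and*

$$
V(D)\ge N\big(1-(M/N)^{1/d}\big)-m-P.
$$

*A block distribution satisfies $V(D)\ge N(1-1/\max_ip_i)-m-P$. For $P=2$, every distribution satisfies $|V(D)-\nu_1|\le m+2$.*

*Proof.* Apply Theorems 3.1 and 4.3 to each of the $P$ partitions $(D_p,D_p^c)$. By Lemma 4.2, some input in $\Omega$ avoids all $P$ exceptional sets. On this input, each processor $p$ sends or receives at least $\nu_p-m-2$ words. Each word is counted at two processors, which gives the first lower bound. For $P=2$ it gives $V(D)\ge\nu_1-m-2$. The other lower bounds follow from Theorems 3.4 and 4.3, with each processor as its own party.

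For the upper bound, let $Z_p$ be a minimum cover of the cut graph of $p$. Send the entries of $Z_p\setminus D_p$ to processor $p$, and those of $Z_p\cap D_p$ to processor 1. This costs at most $\sum_p\nu_p$ words.

Consider adjacent positions $x\in D_p$ and $y\in D_q$ with $p\ne q$. If $x\notin Z_p$, then $y\in Z_p$, and processor $p$ has both entries. The case $y\notin Z_q$ is symmetric. Otherwise processor 1 has both. For $P=2$, it suffices to send each entry of $Z_1$ to the processor that lacks it, and then $m$ words for the sum. □

Since $m+P\le Pm$, this proves (1).

### 4.3 Cost for the Best Balanced Distribution

**Theorem 4.5.** *(Optimal cost) Let $d\ge3$, $n^{d-2}\ge d^2$ and $2\le P\le n^{\lfloor d/2\rfloor}$. For either task, (2) holds with $c=1/36$ and $C=128$. Moreover,*

$$
N\big(1-(2/P)^{1/d}\big)-m-P\le V^*\le N+Pm. \tag{11}
$$

*Proof.* The lower bounds follow from Theorem 4.4, Corollary 3.3 and $M\le2N/P$. Algorithm 1 with $s=\lceil d/2\rceil$ gives the upper bound in (11), by (7). For the upper bound in (2), we use $L=\ln(2P)\le2\ln P$ and distinguish two cases.

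**Case 1 ($L\le d/900$).** By (8), Algorithm 2 sends at most $90\sqrt2\,N\sqrt{\ln P/d}+Pm$ words.

**Case 2 ($L>d/900$).** Here $\sqrt{\ln P/d}>1/43$, so the upper bound in (11) suffices. □

**Corollary 4.6.** *Under the assumptions of Theorem 4.5:*

1. *If $P^{1/d}\to\infty$ and $Pm=o(N)$, then $V^*=(1+o(1))N$.*
2. *If $\ln P=o(d)$, then every block distribution is worse than the best balanced distribution by a factor of order at least $\sqrt{d/\ln P}$.*

*Proof.* The first statement follows from (11). In the second, $Pm/N\le Pd/2^{d-2}$ is exponentially small in $d$. Compare (2) with the lower bound $N/2-m-P$ for block distributions. □

The same range of $P$ is much cheaper for the sequentially truncated HOSVD [18] with ranks $k\ll n$. Starting from slabs with $s=\lceil d/2\rceil$, it truncates $s$ modes before moving any tensor data. It therefore needs only $N(k/n)^s+O(Pm)$ words.

## 5 Finite Precision and Larger Processor Counts

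### 5.1 Lower Bounds in Bits

We now let messages be bit strings and place no restriction on local computation. Each message carries a self-delimiting header with its round, sender, receiver and length, and these bits are counted. An algorithm that always sends at most $W$ bits thus has fewer than $2^{W+1}$ transcripts. We write $\delta=\delta(D)$, which Theorem 3.4 bounds from below.

The first result covers deterministic iterative methods as the tolerance tends to zero.

**Theorem 5.1.** *(Approximate singular values) Let $d\ge3$, $n^{d-2}\ge d^2$ and $0<\varepsilon\le1/2$. A deterministic algorithm that computes every $\sigma_1(A_i)$ to relative accuracy $\varepsilon$ on all real tensors has*

$$
W\ge\tfrac12(\delta-m-2P)\log_2(1/\varepsilon)-O(1),
$$

*where the $O(1)$ term depends only on $n$, $d$ and $D$.*

*Proof.* All implied constants depend only on $n,d,D$. Form rectangles by fixing the transcript, fixing each processor's squared norm rounded down to a multiple of $\varepsilon$, and requiring all outputs to lie in $[1-\varepsilon,1+\varepsilon]$. The rectangles that meet $\Omega$ cover it, and there are $O(2^W\varepsilon^{-P})$ of them.

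On such a rectangle, $\sigma_1(A_i)\le1+O(\varepsilon)$ and $\operatorname{tr}G_i=n+O(\varepsilon)$. Hence $G_i=I+O(\varepsilon)$. Let $K_p$ be the closed convex hull of $R_p-R_p$. By (4), every $\Gamma_i$ is $O(\varepsilon)$ on $K_p\times K_q$ for $p\ne q$.

By John's theorem, $K_p$ contains a centered ellipsoid whose $\sqrt N$-fold dilate contains $K_p$. Let $T_p$ be the span of its semi-axes of length at least $\Lambda\sqrt\varepsilon$. Then every $\Gamma_i$ is $O(\Lambda^{-2})$ on unit vectors of $T_p$ and $T_q$.

Tuples of subspaces of total dimension greater than $N-\delta$ form a compact set, and none of them is uncoupled. The largest value of $\|\Gamma_i\|$ on their pairs of unit vectors is therefore bounded away from zero. For a sufficiently large constant $\Lambda$, this forces $\sum_p\dim T_p\le N-\delta$.

The rectangle is bounded and lies within $O(\sqrt\varepsilon)$ of a translate of $\sum_pT_p$. So it is covered by $O(\varepsilon^{-(N-\delta)/2})$ balls of radius $\sqrt\varepsilon$. By Lemma 4.2, covering $\Omega$ takes at least a constant times $\varepsilon^{-(N-m)/2}$ such balls. Comparing the two counts proves the theorem. □

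For the full task, the next bound allows randomization and is explicit. Its use of dense affine subspaces is related to the incidence arguments of Singer and Sudan [16].

**Theorem 5.2.** *(Randomized algorithms) Suppose an algorithm with shared random bits solves the full task with probability at least $2/3$ on every tensor with entries in $\{0,\dots,2^b-1\}$. Then*

$$
W\ge b\delta-3N-m(2b+\log_2N)-P\log_2(bN)-3.
$$

*Proof.* Fix the random bits so that the algorithm is correct on at least $2/3$ of the inputs. We may assume that its $m$ outputs are integers in $[0,N4^b)$. Transcripts and outputs partition the inputs into at most $2^{W+1}(N4^b)^m$ rectangles.

Call a finite set *spread* if no proper affine subspace of its affine hull contains more than $1/8$ of its points. Every nonempty finite subset of $\mathbb R^{D_p}$ has a spread subset of relative size at least $8^{-|D_p|}$. To find it, keep passing to a subspace that violates the condition, which lowers the dimension each time.

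Removing such subsets repeatedly splits any side $R_p$, which has at most $2^{bN}$ points, into at most $8^{|D_p|}bN$ spread sets. We obtain at most

$$
2^{W+1}(N4^b)^m\,8^N(bN)^P \tag{12}
$$

rectangles with spread sides and constant output.

Consider one whose spaces $T_p=\operatorname{span}(R_p-R_p)$ are not uncoupled. Some entry $\gamma$ of some $\Gamma_i$ is then a nonzero bilinear form on $T_p\times T_q$, with $p\ne q$. Fix the data of the other processors, and let $g(\mathcal X,\mathcal Y)$ be the corresponding entry of $G_i$. Draw $\mathcal X,\mathcal X'\in R_p$ and $\mathcal Y\in R_q$ uniformly and independently.

Since $R_p$ is spread, $\gamma(\mathcal X-\mathcal X',\cdot)$ vanishes on $T_q$ with probability at most $1/8$. Otherwise, $g(\mathcal X,\mathcal Y)=g(\mathcal X',\mathcal Y)$ is a nontrivial affine equation in $\mathcal Y$, and it holds with probability at most $1/8$. The two values thus agree with probability at most $1/4$. By the Cauchy–Schwarz inequality, $g$ takes any fixed value with probability at most $1/2$. The algorithm is therefore correct on at most half of this rectangle.

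It follows that the uncoupled rectangles contain at least $1/3$ of the $2^{bN}$ inputs. Each lies in an affine space of dimension at most $N-\delta$, which projects injectively onto $N-\delta$ coordinates. So each contains at most $2^{b(N-\delta)}$ inputs. Hence (12) is at least $2^{b\delta}/3$, which gives the bound. □

### 5.2 Cost of Classical Algorithms

For $P>n^{\lfloor d/2\rfloor}$, Algorithm 1 redistributes the tensor more than once. We show that this is necessary for *classical* algorithms. These form every product of adjacent entries on a processor that owns, or has received a copy of, each of the two entries.

**Theorem 5.3.** *(Number of redistributions) Fix $d\ge3$, a real number $0<t<d-2$, and $K\ge2d$. Let $P=\lfloor n^t\rfloor$ and $s=\lfloor d-t\rfloor$. Consider all distributions and all classical algorithms for the full task in which each processor holds at most $KN/P$ distinct tensor entries during the whole computation. As $n\to\infty$, their least volume is*

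$$
\big(\lceil d/s\rceil-1+o(1)\big)N .
$$

*Proof.* Algorithm 1 attains this volume by (7), since $Pm=o(N)$.

For the lower bound, let $E_p$ be the set of positions whose entries processor $p$ ever holds. Call a fiber *heavy* for $p$ if at least $n/d$ of its positions lie in $E_p$. Suppose $x$ has fewer than $\lceil d/s\rceil$ holders. Their sets $E_p$ cover every fiber through $x$, so each of these $d$ fibers is heavy for one of them. Since $(\lceil d/s\rceil-1)s<d$, some holder has $s+1$ heavy fibers through $x$.

Fix $p$, a set $S$ of $s+1$ modes, and an $S$-slab containing $e$ positions of $E_p$. The slab has at most $de/n$ heavy fibers in each direction. By (3) in dimension $s+1$, the number of its positions at which all $s+1$ fibers are heavy is at most

$$
\Big(\frac{de}n\Big)^{1+1/s}\le e\,d^2\Big(\frac{KN/P}{n^{s+1}}\Big)^{1/s}=o(1)\,e,
$$

uniformly, because $d-t<s+1$. Sum over slabs, sets $S$ and processors, and use $\sum_p|E_p|\le KN$. Only $o(N)$ positions have fewer than $\lceil d/s\rceil$ holders. Every holder other than the original owner must receive the entry, which gives the bound. □

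## 6 Conclusion

For equidimensional tensors with $d\ge3$ and $n^{d-2}\ge d^2$, matching numbers determine the total communication of the exact HOSVD within a factor of 2 on every distribution, up to the cost of summing the Gram matrices. For $P\le n^{\lfloor d/2\rfloor}$, the best balanced distribution depends on how $\log P$ compares with $d$. When $\log P$ is much larger, one redistribution is necessary and sufficient. When it is much smaller, a distribution built from Hamming balls moves a vanishing fraction of the tensor, which no block distribution can do.

Some questions remain open. Beyond $n^{\lfloor d/2\rfloor}$ processors, we have the exact leading constant only for classical algorithms. Our hard inputs for the leading singular values have no spectral gap, so the cost under a gap assumption is a separate problem. Finally, the constants in Algorithm 2 have not been optimized, and its practical performance has not been tested.
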